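# Polynomial Interpolation on Spheres of Dimension at Least Two Cannot Have Polylogarithmic $L^2$ Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Points for polynomial interpolation on a sphere are often chosen by maximizing the smallest eigenvalue of a Gram matrix. We bound the optimal value of this problem. On $S^d$, $d\ge2$, and for all sufficiently large degrees $p$, every choice of points gives a Gram matrix, normalized to have unit diagonal, whose smallest eigenvalue is at most $\exp(-c(\log\log p)^2)$, where $c=c(d)>0$. The condition number grows faster than every power of $\log p$, even if weights are allowed. We obtain corresponding bounds for slightly oversampled point sets and for frames of exponentials on a ball. The proof rests on a continuity theorem for the pivots of a Cholesky factorization.

**Keywords:** eigenvalue optimization, interpolation on the sphere, Gram matrices, sampling inequalities, Cholesky factorization.

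## 1 Introduction

The search for good interpolation points on a sphere leads to large eigenvalue optimization problems. Let $\Pi_p$ be the space of polynomials of degree at most $p$ on $S^d\subset\mathbb R^{d+1}$, let $m=\dim\Pi_p$, and let $Y_1,\dots,Y_m$ be a real basis, orthonormal for the surface measure $\omega$. Given points $x_1,\dots,x_m\in S^d$, put

$$g(x,x')=\frac{|S^d|}{m}\sum_{k=1}^mY_k(x)Y_k(x'),\qquad G=[g(x_i,x_j)]. \tag{1}$$

The Gram matrix $G$ has unit diagonal, and the uniform norm of the interpolation operator is at most $(m/\lambda_{\min}(G))^{1/2}$ (see [10], [13]). Womersley and Sloan [13] therefore considered the problem

$$\lambda_p^*=\max_{x_1,\dots,x_m}\ \min_{\|y\|=1}\langle y,Gy\rangle , \tag{2}$$

which is one of the applications behind Polak's first-order algorithms [9]. On the circle, equally spaced points give $\lambda_p^*=1$. We ask how large a value any algorithm can attain when $d\ge2$.

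Points that maximize $\det G$ have Lagrange functions bounded by one, which gives $\lambda_p^*\ge m^{-2}$. Marzo and Ortega-Cerdà [7] showed that any fixed proportion of additional points permits sampling with bounded condition number. Marzo [6] proved that no family of points is both sampling and interpolating in $L^r$ when $r\ne2$.

The case $r=2$ is tied to the existence of a Riesz basis of exponentials on a ball. After work of Kozma, Nitzan and Olevskii [3], such bases were ruled out by Wan [12] and Ortega-Cerdà [8]. Huang [2, Corollary E.5] showed that on $S^d$ a fixed condition number forces a fixed proportion of additional points, without an effective value for that proportion. Thus the qualitative failure of stability is known. These results leave open the rate, and in particular whether a power of $\log p$ is achievable. We will show that it is not.

**Theorem 1.** *Let $d\ge2$. There are $c>0$ and $q_0$, depending only on $d$, with the following properties.*

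**(a)** *For all $p\ge q_0$, $\ \lambda_p^*\le\exp(-c(\log\log p)^2)$.*

**(b)** *Let $q_0\le q\le p$, and let $\mu$ be a positive measure on $S^d$ supported on at most $(1+1/q)m$ points. If $\alpha>0$ and*

$$\alpha\|f\|_{L^2}^2\le\int|f|^2d\mu\le\beta\|f\|_{L^2}^2 \tag{3}$$

*for all $f\in\Pi_p$, then $\beta/\alpha\ge\exp(c(\log\log q)^2)$.*

**(c)** *Let $q\ge q_0$, let $\mathbb B$ be the unit ball of $\mathbb R^d$, and let $\mu$ be a positive measure on $\mathbb R^d$ whose support is discrete, with lower Beurling density at most $(1+1/q)|\mathbb B|/(2\pi)^d$. If $\alpha>0$ and (3) holds for all $f\in L^2(\mathbb R^d)$ with spectrum in $\mathbb B$, then $\beta/\alpha\ge\exp(c(\log\log q)^2)$.*

By Landau's density theorem [5], a Riesz basis would satisfy the hypothesis of (c) for every $q$. Hence (c) contains the theorem of [8], [12] for balls.

We will order frequencies by length and factor the resulting sampling matrix. Stable sampling at critical density forces the Cholesky pivots to jump across the unit sphere, and we show that they cannot. The idea of obtaining an obstruction by translating across the boundary of the spectrum appears in [3], [8], [12]. A Neumann series makes it quantitative only when the condition number is a small power of a logarithm. The main new step is to use the factorization so obtained as a preconditioner and to repeat the argument on a thinner shell. This exchange of conditioning for scale is similar in spirit to the high-contrast homogenization of Armstrong and Kuusi [1], although we use none of their results.

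## 2 Cholesky Factors of Moderately Conditioned Kernels

Throughout, $C$ denotes constants that depend only on $d$, and $\ell$ is a parameter that is sufficiently large in terms of $d$. Put

$$\kappa=\ell^{1/10},\qquad L=e^{8\ell},\qquad \Gamma=(2\pi/L)\mathbb Z^d,\qquad J=16d+2 .$$

A *kernel* is a measurable function $X(\xi',\xi)$, defined for $\xi,\xi'\in\mathbb R^d$ with $\xi'-\xi\in\Gamma$, such that the matrices

$$X_\xi=[X(\xi+\gamma',\xi+\gamma)]_{\gamma',\gamma\in\Gamma}$$

are uniformly bounded on $l^2(\Gamma)$. Products, adjoints and inequalities refer to these matrices. A function of $\xi$ is regarded as a diagonal kernel. The *column* of $X$ at $\xi$ is $X_\xi e_0$, where $e_0$ is the unit vector at $\gamma=0$. Define

$$\|X\|=\operatorname*{ess\,sup}_\xi\|X_\xi\|,\qquad \|X\|_2^2=\int_{\mathbb R^d}\|X_\xi e_0\|^2d\xi=\int_{\mathbb R^d/\Gamma}\|X_\xi\|_{HS}^2\,d\xi .$$

Then $\|XYZ\|_2\le\|X\|\|Y\|_2\|Z\|$. We write $X\in\mathcal N(a,b)$ if $X=X'+X''$ with $\|X'\|\le a$ and $\|X''\|_2\le b$.

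The translate $X^t$ is given by $X^t_\xi=X_{\xi+t}$, and $\operatorname{Lip}X=\sup_{t\neq0}\|X^t-X\|/|t|$. The usual Lipschitz estimates for products and inverses apply. Fix a smooth probability density $\varphi$ supported in $\mathbb B$, and let $\Phi_\rho X=\int X^{\rho t}\varphi(t)\,dt$. The map $\Phi_\rho$ preserves inequalities, increases neither norm, and satisfies

$$\|\Phi_\rho X-X\|\le\rho\operatorname{Lip}X,\qquad \operatorname{Lip}\Phi_\rho X\le C\|X\|/\rho . \tag{4}$$

We call $X$ *upper* if $X(\xi',\xi)=0$ whenever $|\xi'|>|\xi|$, and *lower* if $X^*$ is upper. For almost every $\xi$ the points of $\xi+\Gamma$ have distinct lengths, so these are ordinary triangular matrices.

A Hermitian kernel $A\ge1$ is *admissible* if $A-1$ is supported in $|\xi|,|\xi'|\le2$. Cholesky factorization then gives a unique upper kernel $U_A$ with positive diagonal $u_A(\xi)$ such that $U_A^*AU_A=1$. We have $\|U_A\|\le1$, the kernel $AU_A=(U_A^*)^{-1}$ is lower with diagonal $1/u_A$, and

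$$u_A(\xi)^{-2}=\min\{\langle A_\xi v,v\rangle\mid v_0=1,\ v_\gamma=0\text{ if }|\xi+\gamma|>|\xi|\}. \tag{5}$$

Finally, $P_\tau$ is the indicator of the shell $\big||\xi|-1\big|\le\tau$, and $\mathcal M$ is the algebra of kernels that equal a scalar plus a kernel supported in $|\xi|,|\xi'|\le3$.

We will use the following standard facts.

**Proposition 1.** *Let $\Sigma=\{|\xi|=r\}$, with $1/2\le r\le3/2$.*

**(a)** [4] *Triangular truncation of $n\times n$ matrices has norm at most $C\log(n+1)$ for the operator norm. In particular, its norm on $\mathcal M$ is at most $C\ell$, for any ordering of the indices.*

**(b)** [11] *Indicators of spherical caps are uniformly bounded multipliers of $H^{1/4}(\Sigma)$.*

**(c)** *For measurable $D\subset\Sigma$, $\ \|f\|_{L^2(D)}\le C|D|^{1/(4d)}\|f\|_{H^{1/4}(\Sigma)}$.*

**(d)** *For $f\in H^1(\mathbb R^d)$, $\ \|f\|^2_{L^2(\Sigma)}\le C\|f\|_{L^2}(\|f\|_{L^2}+\|\nabla f\|_{L^2})$.*

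Part (b) is the multiplier theorem for convex sets, read in stereographic charts, where a cap or its complement is convex. Part (c) follows from the Sobolev and Hölder inequalities, and (d) is the trace inequality. We apply (b)–(d) to $l^2(\Gamma)$-valued functions coordinate by coordinate.

The first lemma is the only place where we use curvature and the hypothesis $d\ge2$.

**Lemma 1.** *Let $R\ge\exp(\ell^{1/2})$. Suppose that $S$ is admissible, $S\le2\kappa$ and $\operatorname{Lip}S\le R^2$, and let $W=U_S$. Then there are an upper kernel $\hat F\in\mathcal M$ with nonnegative diagonal and a lower kernel $\hat E\in\mathcal M$ such that*

**(a)** *both have norm at most $\ell^C$ and Lipschitz constant at most $R^{J-1}$;*

**(b)** *for all $0<\tau\le1/2$,*

$$\|(W-\hat F)P_\tau\|_2+\|(SW-\hat E)P_\tau\|_2\le e^{-\ell^{1/3}}\tau^{1/2}.$$

**Proof.** Let $K=1-S/(2\kappa)$, so that $\|K\|\le1-1/(2\kappa)$. Let $\pi_\xi$ be the coordinate projection onto $\{\gamma:|\xi+\gamma|<|\xi|\}$, and put

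$$v_\xi=\sum_{j\ge0}(\pi_\xi K_\xi)^je_0 . \tag{6}$$

Then $\|v_\xi\|\le2\kappa$ and $\pi_\xi S_\xi v_\xi=0$. Hence the column of $W$ at $\xi$ is $v_\xi/\langle S_\xi v_\xi,v_\xi\rangle^{1/2}$, and the denominator is at least one.

Put $\delta=R^{-16d}$. Let $n_\xi$ be the coordinate projection onto those $\gamma\ne0$ for which $\xi$ lies within $2d\delta$ of the hyperplane $\{\zeta:|\zeta+\gamma|=|\zeta|\}$.

Fix $\Sigma$ as in Proposition 1. For $f:\Sigma\to l^2(\Gamma)$ set

$$\|f\|_*=\|f\|_{L^2(\Sigma)}+R^{-1/2}\|f\|_{H^{1/4}(\Sigma)}.$$

Multiplication by $\pi_\xi$ multiplies each coordinate by the indicator of a cap, so it has norm at most $C$ for $\|\cdot\|_*$. The same is true of multiplication by $K_\xi$. This follows from the double-integral form of the $H^{1/4}$ norm, because

$$\int_\Sigma\min(1,R^2|\xi-\xi'|)^2\,|\xi-\xi'|^{-d+1/2}\,d\xi'\le CR .$$

For each $\gamma$, the set of $\xi\in\Sigma$ at which $n_\xi$ selects $\gamma$ lies in a slab of width $4d\delta$, and so has measure at most $C\delta^{1/2}$. We apply Proposition 1(c) to the first $k=\lceil\ell^{0.45}\rceil$ terms of the series for $Kv$ and sum the rest geometrically. Since $C^k\le R^{1/2}$, we obtain

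$$\|nKv\|_{L^2(\Sigma)}\le C^k\delta^{1/(8d)}R^{1/2}+C\kappa e^{-k/(2\kappa)}\le e^{-2\ell^{1/3}}. \tag{7}$$

For $|t|\le\delta$, it follows from (6) that

$$(1-\pi_{\xi+t}K_{\xi+t})(v_{\xi+t}-v_\xi)=\pi_{\xi+t}(K_{\xi+t}-K_\xi)v_\xi+(\pi_{\xi+t}-\pi_\xi)K_\xi v_\xi ,$$

and hence that

$$\|v_{\xi+t}-v_\xi\|\le4\kappa^2R^2\delta+2\kappa\|n_\xi K_\xi v_\xi\|.$$

Also, $Kv=v-Sv/(2\kappa)$, and $v$ and $Sv$ have disjoint supports outside $\gamma=0$. Therefore, for $X=W$ and for $X=SW$, (7) gives

$$\|(X_{\xi+t}-X_\xi)e_0\|_{L^2(\Sigma)}+\|n_\xi X_\xi e_0\|_{L^2(\Sigma)}\le\kappa^Ce^{-2\ell^{1/3}},\qquad |t|\le\delta. \tag{8}$$

Now form $\tilde W$ from $W$ by keeping only the entries with $|\xi'+z|\le|\xi+z|$ for each of the $2d$ vectors $z$ of length $d\delta$ on the coordinate axes. Put $\hat F=\Phi_\delta\tilde W$. By Proposition 1(a), $\|\tilde W\|\le(C\ell)^{2d}$, so (4) gives (a) for $\hat F$.

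The function $|\xi'+z|^2-|\xi+z|^2$ is affine in $z$, and the convex hull of the $2d$ vectors contains $\delta\mathbb B$. Hence $\tilde W^t$ is upper for $|t|\le\delta$, and $\hat F$ is upper with nonnegative diagonal.

The kernel $\tilde W^t$ is obtained by deleting a certain pattern of entries from $W^t$. Deleting the same pattern from $W$ changes only coordinates selected by $n_\xi$. Thus the columns of $\tilde W^t-W$ are bounded in $L^2(\Sigma)$ by (8). Averaging in $t$ and integrating in $r$ gives the estimate for $\hat F$ in (b). We construct $\hat E$ from $SW$ in the same way, with the inequalities reversed. □

The next lemma shows that the columns of $W$ in a thin shell cannot concentrate on the place where a small Lipschitz error happens to be large.

**Lemma 2.** *Let $S\le2\kappa$ be admissible and let $W=U_S$. Let $R\ge1$, $\ e^{-\ell}\le\tau\le1/4$ and $\exp(-\log^6\ell)\le a\le1$. If $Z\in\mathcal N(a,b)$ and $\operatorname{Lip}S,\operatorname{Lip}Z\le R$, then*

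$$ZWP_\tau\in\mathcal N\big(\ell(1+\|Z\|)a,\ e^{\ell^{1/5}}(R\tau)^{1/2}b\big).$$

**Proof.** Put $\rho=a/R$ and

$$[X]=\rho^{-1/2}\|X\|_2+\sup_t\frac{\|X^t-X\|_2}{(|t|+\tau)^{1/2}} .$$

Write $Z=Z'+Z''$ as in the definition of $\mathcal N(a,b)$, and let $Z_1=\Phi_\rho Z''$. By (4), $\|Z-Z_1\|\le2a$. Since $\|Z_1^t-Z_1\|_2\le Cb\min(1,|t|/\rho)$, we have $[Z_1]\le C\rho^{-1/2}b$.

We claim that

$$\|XP_s\|_2\le C\ell s^{1/2}[X],\qquad \tau\le s\le1/2 . \tag{9}$$

Choose $n\le C\ell$ with $1\le2^ns<2$, and write

$$X=(X-\Phi_sX)+\sum_{j<n}(\Phi_{2^js}X-\Phi_{2^{j+1}s}X)+\Phi_{2^ns}X .$$

The first term has $\|\cdot\|_2$-norm at most $Cs^{1/2}[X]$. For each of the others, at scale $h=2^js$, the column function has $L^2$ norm at most $Ch^{1/2}[X]$, and its gradient has $L^2$ norm at most $Ch^{-1/2}[X]$. By Proposition 1(d), its norm on every $\Sigma$ is at most $C[X]$. Integration in $r$ proves (9).

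Let $Q$ be the indicator of $|\xi|<1-\tau$, and let $K=1-S/(2\kappa)$. Since $Q^t-Q$ is supported in the shell of $P_{|t|+\tau}$, (9) gives $[XQ]\le C\ell[X]$. (For $|t|>1/4$ we use $\|X\|_2\le[X]$ instead.) Since $\|K^t-K\|\le\min(2,|t|/\rho)$, we also have $[XK]\le C[X]$.

Because $W$ is upper and $SW$ is lower, $WP_\tau=P_\tau WP_\tau+QKWP_\tau$. Iterating, we get

$$WP_\tau=\sum_{j<k}(QK)^jP_\tau WP_\tau+(QK)^kWP_\tau .$$

Take $k=\lceil\ell^{1/6}\rceil$, so that $\|(QK)^k\|\le a$. Then $ZWP_\tau$ differs from $Z_1\sum_{j<k}(QK)^jP_\tau WP_\tau$ by at most $(2k+\|Z\|)a$ in operator norm. By (9), the latter kernel has $\|\cdot\|_2$-norm at most

$$(C\ell)^{k+1}\tau^{1/2}\rho^{-1/2}b\le e^{\ell^{1/5}}(R\tau)^{1/2}b ,$$

which completes the proof. □

**Lemma 3.** *Let $A$ be admissible. Let $\theta:\mathbb R\to[0,1]$ be Lipschitz and nonincreasing, with $\theta(0)=1$ and $\theta(2)=0$. Then*

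$$\operatorname{Lip}\big(U_A\,\theta(|\xi|)\,U_A^*\big)\le\operatorname{Lip}A+\operatorname{Lip}\theta .$$

**Proof.** For $D\subset\mathbb R^d$, let $I(A,D)$ be the inverse of the compression of $A$ to $D$, extended by zero. Its quadratic form at $f$ is the maximum of $2\operatorname{Re}\langle f,v\rangle-\langle Av,v\rangle$ over $v$ supported in $D$, so it increases with $D$. Since $A\ge1$, we have $\|I(A^t,D)-I(A,D)\|\le\|A^t-A\|$.

Triangularity gives $I(A,r\mathbb B)=U_A1_{r\mathbb B}U_A^*$. Thus the kernel in the lemma equals $\int I(A,r\mathbb B)|\theta'(r)|\,dr$. Its translate by $t$ lies within $|t|\operatorname{Lip}A$ of $\int I(A,r\mathbb B-t)|\theta'(r)|\,dr$. By monotonicity, this last kernel lies between $U_A\theta(|\xi|+|t|)U_A^*$ and $U_A\theta(|\xi|-|t|)U_A^*$. The result follows because $\|U_A\|\le1$. □

## 3 A Continuation Procedure for Badly Conditioned Kernels

We now pass from condition number $\kappa$ to condition number $\Lambda$, where

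$$N=\Big\lfloor\frac{\log\ell}{4\log J}\Big\rfloor,\qquad \Lambda=\kappa^N\ge\exp(C^{-1}\log^2\ell). \tag{10}$$

**Assumption 1.** *The kernel $A$ is admissible, $A\le\Lambda$, and $\operatorname{Lip}A\le\Lambda$.*

Set $A_0=1$ and $A_i=1+\kappa^{i-N}(A-1)$ for $1\le i\le N$, and write $U_i=U_{A_i}$. Then $A_N=A$ and $A_i\le A_{i+1}\le2\kappa A_i$. The following procedure constructs Lipschitz approximations $F_i$ to $U_i$ and $E_i$ to $A_iU_i$, on successively thinner shells. It is used only in the proof.

**Procedure 1**

**Parameters.** For $0\le i\le N$,

$$R_i=\exp(J^i\ell^{1/2}),\qquad a_i=\exp(-(N+1-i)\log^5\ell),\qquad b_i=\exp(-\ell^{1/3}+i\ell^{1/4}).$$

For $R>1$, $\chi_R$ is the radial function that equals $1$ for $\big||\xi|-1\big|\le1/(2R)$, vanishes for $\big||\xi|-1\big|\ge1/R$, and is linear in $|\xi|$ in between.

**Step 0.** Set $i=0$ and $F_0=E_0=1$.

**Step 1.** Set $\chi=\chi_{R_i}$, $\ H=A_{i+1}-A_i$, and

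$$T_-=U_i(1-\chi^2)1_{|\xi|<1}U_i^*,\qquad T_+=U_i(1-\chi^2)1_{|\xi|>1}U_i^*,\qquad B=H(1+T_-H)^{-1}.$$

**Step 2.** Form the preconditioned kernel and smooth it:

$$S_0=1+\chi U_i^*BU_i\chi,\qquad S=\Phi_{a_i/R_i}S_0 .$$

Let $\hat F,\hat E$ be given by Lemma 1, with $R=R_i$.

**Step 3.** Set

$$X=(1-T_-B)F_i\chi,\qquad Y=E_i\chi+A_iT_+BF_i\chi S^{-1},$$

$$F_{i+1}=X\hat F\chi_{3R_i},\qquad E_{i+1}=Y\hat E\chi_{3R_i}.$$

Increase $i$ by one. If $i<N$, return to Step 1.

**Lemma 4.** *Under Assumption 1, Procedure 1 is well defined, and for $0\le i\le N$:*

**(a)** *$F_i\in\mathcal M$ is upper with nonnegative diagonal, and $E_i\in\mathcal M$ is lower;*

**(b)** *both have norm at most $\Lambda^{3i}$ and Lipschitz constant at most $R_i$;*

**(c)** *$(U_i-F_i)P_{1/R_i}$ and $(A_iU_i-E_i)P_{1/R_i}$ belong to $\mathcal N(a_i,b_iR_i^{-1/2})$.*

**Proof.** The case $i=0$ is immediate. Assume the assertions for some $i<N$. Put $\Omega=\exp(\log^4\ell)$, and note that

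$$\Lambda^{3N}\le\Omega,\qquad R_N\le\exp(\ell^{3/4}),\qquad a_0\ge\exp(-\log^6\ell).$$

We call a kernel *coarsely small* or *finely small* if it belongs, respectively, to

$$\mathcal N\big(\Omega^Ca_i,\ \Omega^Cb_iR_i^{-1/2}\big)\qquad\text{or}\qquad\mathcal N\big(\Omega^Ca_i,\ \Omega^Ce^{2\ell^{1/5}}b_iR_{i+1}^{-1/2}\big).$$

The constant $C$ will increase a bounded number of times and does not depend on $i$. Both properties survive sums, adjoints, smoothing, multiplication by kernels of norm at most $\Omega^C$, and passage to the diagonal. By Proposition 1(a), they also survive triangular truncation of kernels supported in $|\xi|,|\xi'|\le3$. For large $\ell$, a finely small kernel belongs to $\mathcal N(a_{i+1},b_{i+1}R_{i+1}^{-1/2})$.

*The preconditioned kernel.* We have

$$B=H^{1/2}(1+H^{1/2}T_-H^{1/2})^{-1}H^{1/2},\qquad (1+T_-H)^{-1}=1-T_-B .$$

Hence $0\le B\le H\le(2\kappa-1)A_i$, and $S_0$ and $S$ lie between $1$ and $2\kappa$. The kernel $S$ is admissible, and (4) gives $\operatorname{Lip}S\le C\kappa R_i/a_i\le R_i^2$. Thus Step 2 is legitimate.

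Next,

$$T_-+U_i\chi^2U_i^*+T_+=A_i^{-1}. \tag{11}$$

Lemma 3 applies to $T_-$ and to $A_i^{-1}-T_+$. Consequently $T_-$, $T_+$ and $B$ have Lipschitz constants at most $\Omega^CR_i$, and so does $1+\chi F_i^*BF_i\chi$. By (c), this last kernel differs from $S_0$ by a coarsely small kernel. It follows from (4) that $S-S_0$ is coarsely small.

*The residual.* We have $A_{i+1}(1-T_-B)=A_i+(1-A_iT_-)B$. Together with (11), this gives the exact identity

$$A_{i+1}(1-T_-B)U_i\chi=A_iU_i\chi S_0+A_iT_+BU_i\chi .$$

Therefore the residual $Z=A_{i+1}X-YS$ can be written as

$$Z=\big[A_{i+1}(1-T_-B)-A_iT_+B\big](F_i-U_i)\chi-(E_i-A_iU_i)\chi S-A_iU_i\chi(S-S_0),$$

and it is coarsely small. By their definitions, $X$, $Y$ and $Z$ have norms at most $\Omega^C$ and Lipschitz constants at most $\Omega^CR_i/a_i$.

Let $W=U_S$ and $P=P_{1/R_{i+1}}$. Lemma 2 now shows that $ZWP$ is finely small.

Let $f(\xi)$ and $e(\xi)$ be the diagonals of $F_i$ and $E_i$. The diagonals of $U_i$ and $A_iU_i$ are reciprocal, so $\chi^2(fe-1)$ is coarsely small. Its Lipschitz constant is at most $\Omega^CR_i$. Lemma 2, with $1$ in place of $S$, shows that $(fe-1)P$ is finely small.

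*Identification of the new factor.* Since $U_i$ is upper, the nonzero rows of $T_-$ lie in $|\xi'|\le1-1/(2R_i)$. Since $A_iU_i$ is lower, those of $A_iT_+$ lie in $|\xi'|\ge1+1/(2R_i)$. It follows that $XWP$ is upper with diagonal $fu_SP$, and that $YSWP$ is lower with diagonal $(e/u_S)P$. The same observation proves (a) for $i+1$.

Since $U_{i+1}^{-1}=U_{i+1}^*A_{i+1}$,

$$U_{i+1}^{-1}XWP=U_{i+1}^*YSWP+U_{i+1}^*ZWP. \tag{12}$$

The left side is upper, the first term on the right is lower, and the last term is finely small. Hence the off-diagonal part of the left side is finely small.

Write $u=u_{A_{i+1}}$. The diagonal of the left side of (12) is $D=(fu_S/u)P$, and $0\le D\le\Omega^C$. By (12), $D-(ue/u_S)P$ is finely small. Multiplying by $D$, we find that $D^2-feP$ is finely small, and hence so is $D^2-P$. Since $|D-P|\le|D^2-P|$ pointwise, $D-P$ is finely small.

Thus the left side of (12) differs from $P$ by a finely small kernel. Multiplying by $U_{i+1}$, and then by $A_{i+1}$, we conclude that

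$$(U_{i+1}-XW)P\qquad\text{and}\qquad(A_{i+1}U_{i+1}-YSW)P$$

are finely small. By Lemma 1(b), we may replace $W$ by $\hat F$ in the first expression and $SW$ by $\hat E$ in the second. Since $\chi_{3R_i}P=P$, this proves (c) for $i+1$.

Finally, $\|X\|,\|Y\|\le2\Lambda^{3i+2}$. By Lemma 1(a), the new kernels have norms at most $2\ell^C\Lambda^{3i+2}\le\Lambda^{3i+3}$. Their Lipschitz constants are at most $\Omega^C(R_i^{J-1}+R_i/a_i)\le R_{i+1}$. This proves (b). □

**Theorem 2.** *Under Assumption 1, there is an $\epsilon\in[e^{-\ell},1/2]$ with the following property. Let $\bar u_\pm$ be the mean of $u_A((1\pm s)\zeta)$, for $s$ uniform in $(0,\epsilon)$ and $\zeta$ uniform in $S^{d-1}$. Then*

$$|\bar u_+-\bar u_-|\le1/\Lambda .$$

**Proof.** Take $\epsilon=a_N/R_N$. By Lemma 4, on the shell of $P_\epsilon$ the function $u_A$ is the sum of an $R_N$-Lipschitz function, a function bounded by $a_N$, and a function of $L^2$ norm at most $b_NR_N^{-1/2}$. Hence

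$$|\bar u_+-\bar u_-|\le4a_N+Cb_Na_N^{-1/2}\le1/\Lambda .\qquad\square$$

## 4 Bounds on the Smallest Eigenvalue of a Gram Matrix

We now apply Theorem 2 to sampling measures. Let $\mathcal Q=[-L/2,L/2)^d$, and let $\mathcal Q_0$ be the concentric cube of side $L-4\sqrt L$. By a *test sum* we mean a function

$$f(y)=\sum_{\gamma\in\Gamma}v_\gamma e^{i(\xi+\gamma)\cdot y},\qquad v_\gamma=0\ \text{ unless }\ |\xi+\gamma|\le r_0:=1-2L^{-1/4},$$

where $\xi\in\mathbb R^d$ is arbitrary. Note that $\int_{\mathcal Q}|f|^2dy=L^d\|v\|^2$.

**Lemma 5.** *Let $\Theta\ge1$, and let $\nu$ be a positive measure on $\mathcal Q$ such that*

**(i)** *$\nu$ is supported on $m_0\le(1+CL^{-1/4})|\mathbb B|(L/2\pi)^d$ points;*

**(ii)** *every unit ball has $\nu$-measure at most $C$;*

**(iii)** *every test sum satisfies $\int_{\mathcal Q_0}|f|^2dy\le\Theta\big(\int|f|^2d\nu+\|v\|^2\big)$.*

*Then $\Theta\ge\Lambda^{1/2}/C$.*

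**Proof.** We may assume that $\Theta\le\Lambda$. Put $\psi(\xi)=\min(1,(2-|\xi|)_+)$ and

$$M(\xi',\xi)=c_0\,\psi(\xi')\psi(\xi)\,L^{-d}\int e^{i(\xi-\xi')\cdot y}\,d\nu(y).$$

By (ii) and the Sobolev inequality on unit cubes, $\int|f|^2d\nu\le CL^d\|v\|^2$ for all sums with frequencies in $(\xi+\Gamma)\cap4\mathbb B$. The matrix $M_\xi$ depends on $\xi$ only through $\psi$. We can therefore choose $c_0=c_0(d)>0$ so that $\|M\|\le1/2$ and $\operatorname{Lip}M\le1/2$. Then $A=1+\Lambda M$ satisfies Assumption 1. Let $\epsilon$ be given by Theorem 2, so that $L^{-1/4}/\epsilon\le e^{-\ell}$. For test sums, (iii) gives

$$L^{-d}\int_{\mathcal Q_0}|f|^2dy\le C\Theta\big(\langle M_\xi v,v\rangle+L^{-d}\|v\|^2\big)\le\frac{C\Theta}{\Lambda}\langle A_\xi v,v\rangle . \tag{13}$$

*The inner pivots.* Let $|\xi|\le r_0$, and let $v$ be the minimizer in (5). Then $\|v\|^2\le\langle A_\xi v,v\rangle\le\Lambda$, and the corresponding test sum satisfies

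$$1=L^{-d}\int_{\mathcal Q}fe^{-i\xi\cdot y}dy\le\Big(L^{-d}\int_{\mathcal Q_0}|f|^2dy\Big)^{1/2}+CL^{-1/4}\Lambda^{1/2}.$$

By (13), $u_A(\xi)^2\le C\Theta/\Lambda$. Since $u_A\le1$ everywhere,

$$\bar u_-\le(C\Theta/\Lambda)^{1/2}+2e^{-\ell}. \tag{14}$$

*The outer pivots.* Fix a coset $\xi+\Gamma$, and write $M_\xi=V^*V$, where $V$ has $m_0$ rows and has columns $V_\zeta$, $\zeta\in\xi+\Gamma$. We have $\|V\|\le1$. Let $V_-$ consist of the columns with $|\zeta|\le r_0$. By (i) and a lattice point count, there are at least $m_0-CL^{d-1/4}$ of these.

On test sums, the quadratic form $L^{-d}\int_{\mathcal Q\setminus\mathcal Q_0}|f|^2dy$ has trace at most $CL^{d-1/2}$. It is therefore at most $\|v\|^2/2$ on a subspace of codimension at most $CL^{d-1/2}$. On that subspace, (13) gives $\|V_-v\|^2\ge\|v\|^2/(C\Theta)$. Hence the spectral projection $\Pi$ of $V_-V_-^*$ for the eigenvalues below $1/(C\Theta)$ has rank at most $CL^{d-1/4}$.

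For $|\zeta|>1$ we can solve $V_-v'=-(1-\Pi)V_\zeta$ with $\|v'\|^2\le C\Theta$. Using $v'$ plus the unit vector at $\zeta$ in (5), we get

$$u_A(\zeta)^{-2}\le1+C\Theta+\Lambda\|\Pi V_\zeta\|^2,\qquad \sum_\zeta\|\Pi V_\zeta\|^2\le CL^{d-1/4}.$$

We integrate over the cosets, whose total measure is $(2\pi/L)^d$. The mean of $u_A^{-2}$ on $1<|\zeta|<1+\epsilon$ is then at most $C\Theta+C\Lambda L^{-1/4}/\epsilon\le C\Theta$. By Jensen's inequality,

$$\bar u_+\ge(C\Theta)^{-1/2}. \tag{15}$$

Theorem 2, (14) and (15) give $\Theta^{-1/2}\le C(\Theta/\Lambda)^{1/2}$, which is the assertion. □

**Proof of Theorem 1.** Put $L=q^{1/(2d)}$, so that $\ell=(\log q)/(16d)$. For (a), we take $q=p$. By (10),

$$\Lambda\ge\exp(C^{-1}(\log\log q)^2). \tag{16}$$

We will need a cutoff. Fix a nonnegative Schwartz function with integral one and spectrum in $\mathbb B$, and rescale it to width $L^{1/4}$, preserving its integral. Let $\phi$ be its convolution with the indicator of the centered cube of side $L-2\sqrt L$. Then

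$$0\le\phi\le1,\qquad \phi\ge\tfrac12\ \text{ on }\mathcal Q_0,\qquad \phi(y)\le C|y|^{-10d}\ \text{ off }\mathcal Q. \tag{17}$$

For a test sum $f$, we have $|f|\le CL^{d/2}\|v\|$. The Fourier transform of $f\phi$ is supported in $(1-L^{-1/4})\mathbb B$ and has $L^1$ norm at most $L^C\|v\|$.

*Transfer from the sphere.* Suppose that $\mu$ is supported on at most $(1+1/q)m$ points of $S^d$, that $\Theta\ge1$, and that

$$\mu(D)\le p^{-d}\ \text{ for all caps }D\text{ of radius }1/p,\qquad \|h\|_{L^2}^2\le\Theta\int|h|^2d\mu\ \text{ for all }h\in\Pi_p. \tag{18}$$

We claim that $\Theta\ge\Lambda^{1/2}/C$.

Write points of $S^d$ as $x=(x',z)$, with $x'\in\mathbb R^d$, and put $y=px'$. The patch $\{z>0,\ y\in\mathcal Q\}$ has area $(L/p)^d(1+O(L^2/p^2))$. Moreover,

$$m=\frac{2p^d}{d!}\big(1+O(1/p)\big),\qquad \frac{2}{d!\,|S^d|}=\frac{|\mathbb B|}{(2\pi)^d}.$$

By averaging over rotations, we can position the patch so that the number of support points in it satisfies (i). Let $\nu$ be the image, under $x\mapsto y$, of $p^d\mu$ restricted to the patch. Then (ii) follows from (18).

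Given a test sum $f$, put $h(x)=\frac12(1+z)f(y)\phi(y)$. The function $f\phi$ is a superposition of waves $e^{ibt}$, where $t\in[-1,1]$ is linear in $x$ and $0\le b\le p(1-L^{-1/4})$. A contour shift bounds the $k$th Chebyshev coefficient of $e^{ibt}$ by $2e^{b\sinh s-ks}$, for every $s>0$. We take $s=p^{-1/3}$ and discard the terms with $k\ge p$. This produces $h_p\in\Pi_p$ with

$$\|h-h_p\|_\infty\le p^Ce^{-\sqrt p}\|v\|. \tag{19}$$

By (18), $p^d\mu\{|y|\le r\}\le C(1+r)^d$. On the lower hemisphere, $1+z\le|y|^2/p^2$. Together with (17), these bounds show that the complement of the patch contributes at most

$$C\big(L^{-18d}+L^{2d+4}p^{-4}\big)\|v\|^2\le\|v\|^2$$

to $p^d\int|h|^2d\mu$. Applying (18) to $h_p$ and using (19), we obtain

$$\int_{\mathcal Q_0}|f|^2dy\le Cp^d\int|h|^2d\omega\le C\Theta\Big(\int|f|^2d\nu+\|v\|^2\Big).$$

The claim now follows from Lemma 5.

To verify (18) in cases (a) and (b), we note that $g(x,x')$ is a cosine polynomial of degree $p$ in the distance $\vartheta$ between $x$ and $x'$. It is bounded by one in modulus and equals one at $\vartheta=0$. Bernstein's inequality gives

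$$1-g(x,x')\le p^2\vartheta^2/2. \tag{20}$$

**(a)** Suppose that $\lambda=\lambda_{\min}(G)>0$, and let $\mu=(|S^d|/m)\sum_j\delta_{x_j}$. The collocation matrix $[Y_k(x_j)]$ is square, so $\int|h|^2d\mu\ge\lambda\|h\|_{L^2}^2$ on $\Pi_p$.

For $i\neq j$ we have $\lambda\le1-G_{ij}$, so by (20) the points are at least $\sqrt{2\lambda}/p$ apart. A cap of radius $1/p$ therefore has $\mu$-measure at most $C\lambda^{-d/2}p^{-d}$. A multiple of $\mu$ satisfies (18) with $\Theta=C\lambda^{-1-d/2}$, and the claim and (16) prove (a).

**(b)** The polynomial $g(x,\cdot)$ has squared norm $|S^d|/m$. By (20), it is at least $1/2$ on the cap of radius $1/p$ about $x$. By (3), this cap has $\mu$-measure at most $C\beta p^{-d}$. A multiple of $\mu$ satisfies (18) with $\Theta=C\beta/\alpha$, which proves (b).

**(c)** Normalize $\beta=1$. Some translate of $\mathcal Q$ contains at most $(1+1/q)|\mathbb B|(L/2\pi)^d$ support points, since otherwise tiling by such cubes would contradict the density assumption. Translate this cube to $\mathcal Q$, and let $\nu=\mu|_{\mathcal Q}$. Then (i) holds.

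Applying (3) to the translates of one fixed band-limited function shows that every unit ball has $\mu$-measure at most $C$, which gives (ii). Applying (3) to $f\phi$ and using (17) gives (iii) with $\Theta=C/\alpha$. Lemma 5 and (16) complete the proof. □

## 5 Conclusion

We have shown that, for $d\ge2$ and large $p$, the optimal value of (2) satisfies

$$m^{-2}\le\lambda_p^*\le\exp(-c(\log\log p)^2).$$

In particular, on $S^2$ no choice of points brings the eigenvalue bound $(p+1)\lambda_{\min}^{-1/2}$ for the interpolation norm down to $O(p\log^kp)$, for any $k$. No choice of weights gives a polylogarithmic condition number, even with $O(p^{d-\eta})$ additional points for a fixed $\eta>0$.

The result is asymptotic, and our $q_0$ lies far beyond the degrees used in computation. It concerns $L^2$ conditioning and gives no new lower bound for the uniform norm of the interpolation operator itself. We have not determined the exact order of $\lambda_p^*$, nor whether it decays like a power of $p$.
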